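# On the need for a line search in constrained Newton computation of a mixing distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** Each iteration of the constrained Newton method for a mixing distribution solves a constrained least squares problem and then carries out a line search. We ask what happens when the search is left out, assuming that the component densities are positive at the observations. The resulting iteration has no cycle of length 2 to 8, whatever the data. It can, however, have an attracting cycle of any length from 9 upwards, even in large samples from a correctly specified model. With two fixed components it converges from every starting value, whereas with four normal components and known observation-specific variances it need not converge. Little damping is needed to repair it: the Armijo search never halves the step more than once, and every constant step length below 0.7968 gives global convergence.

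*Keywords*: Armijo rule; Constrained optimization; Mixture models; Newton's method; Non-parametric maximum likelihood computation; Periodic orbits

## 1. Introduction

This paper concerns the maximization of the mixture log-likelihood

$$l(G)=\sum_{i=1}^n\log\{u_i(G)\},\qquad u_i(G)=\int_\Omega f_i(\theta)\,\mathrm dG(\theta), \tag{1}$$

over all distributions $G$ on $\Omega$. Here $f_i(\theta)$ is the density of the $i$th observation under component $\theta$. A maximizer $\hat G$ is a non-parametric maximum likelihood estimate (NPMLE); see Lindsay (1995). When $\Omega$ is finite, only the mixing proportions are unknown.

Wang (2007) observed that maximizing the quadratic expansion of $l$ about $G$ is a regression problem, in which the ratios of new to current fitted densities are brought as close as possible to 2. His constrained Newton (CN) method solves this problem for fixed components. His algorithms CN1 and CNM first add to the support the global maximum, or all the local maxima, of the gradient function. All three finish with an Armijo search, on which his convergence proof depends. Yet it is the full step that one would like to take, because only the full step produces the exact zeros that keep the support small. Is the search needed at all?

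Newton's method can fail for a concave log-likelihood (Böhning and Lindsay, 1988), and the familiar failure is an oscillation between two points on a line. We shall see that this failure is impossible for problem (1), so the usual examples do not settle the question. The theory of self-concordant functions guarantees the full step near the optimum. Elsewhere it relies on a step that shrinks as the Newton decrement grows (Tran-Dinh *et al.*, 2015), on cubic regularization (Wang *et al.*, 2021) or on path following (Dvurechensky and Nesterov, 2024). The sequential quadratic programming method of Kim *et al.* (2020) also retains a line search. We know of no earlier global analysis of the undamped iteration for problem (1).

Our main result determines its possible periods. Over all models with positive densities and all data sets, they are exactly

$$1,\ 9,\ 10,\ 11,\ \ldots,$$

both for CN and for CNM. We also prove that undamped CN always converges with two components, and that it can fail with four univariate normal components when the observations have known, unequal variances. Finally, the data-dependent bound on the number of step halvings in lemma 2 of Wang (2007) is replaced by 1, and the longest constant step that never decreases the likelihood is found.

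The counter-examples are worst case constructions, and we do not claim that they resemble routine data. We have not decided whether undamped CN always converges with three components, or for normal observations with a common variance.

Section 2 sets out the iteration and its optimality conditions. Cycles are studied in Section 3 and convergence in Section 4. Section 5 gives a small example that can be checked by hand. The normal construction is in Appendix A.

## 2. The constrained Newton iteration

If some $f_i(\theta)$ vanishes, a full step may give an observation zero density, after which the iteration is undefined. We exclude this trivial failure throughout.

*Assumption 1.* The set $\Omega$ is finite or is a compact interval, and every $f_i$ is positive and continuous.

The vectors $\mathbf u(G)=(u_1(G),\ldots,u_n(G))^{\mathrm T}$ then form a compact convex subset of the positive orthant, on which $l$ is strictly concave. Hence $l(G_s)\to l(\hat G)$ if and only if $\mathbf u(G_s)\to\mathbf u(\hat G)$, and in that case we say that $\{G_s\}$ *converges*. Periods also refer to the sequence $\mathbf u(G_s)$. By concavity, the gradient function $d(\theta;G)=\sum_i f_i(\theta)/u_i(G)-n$ satisfies

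$$l(\hat G)-l(G)\leqslant\sup_\theta\{d(\theta;G)\}. \tag{2}$$

*Algorithm 1.* Starting from a finitely supported $G_0$, do the following for $s=0,1,\ldots$.

*Step 1*: choose a finite working set $\Theta_s\subset\Omega$ containing the support of $G_s$ and a global maximizer of $d(\theta;G_s)$.

*Step 2*: find a distribution $G'$ on $\Theta_s$ that minimizes $\sum_i(r_i-2)^2$, where $r_i=u_i(G')/u_i(G_s)$.

*Step 3*: choose $t\in(0,1]$ and put $G_{s+1}=(1-t)G_s+tG'$.

For CN, $\Omega$ is finite and $\Theta_s=\Omega$. For CN1 and CNM, $\Theta_s$ consists of the current support and the added maxima. We call the algorithm *undamped* if always $t=1$. Multiplying any $f_i$ by a positive constant does not affect it.

Write

$$g(r)=(r-1)(r-2),\qquad z_i=r_i-1,\qquad \lambda=\sum_i(2-r_i)r_i .$$

*Lemma 1.*

(a) A distribution $G'$ on $\Theta_s$ solves step 2 if and only if

$$\sum_i(2-r_i)\frac{f_i(\theta)}{u_i(G_s)}\leqslant\lambda\qquad\text{for all }\theta\in\Theta_s. \tag{3}$$

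Equality then holds on the support of $G'$. If $G'$ is a point mass and all the other inequalities are strict, it is the only solution.

(b) Every solution satisfies

$$\sum_i g(r_i)\leqslant0,\qquad\text{or equivalently}\qquad\sum_i z_i^2\leqslant\sum_i z_i. \tag{4}$$

(c) If all $r_i=1$, then $G_s$ is an NPMLE. If all $r_i\to1$ as $s\to\infty$, then $\{G_s\}$ converges.

*Proof.* The left-hand side of inequality (3), minus $\lambda$, is the derivative of the concave function $-\frac12\sum_i(r_i-2)^2$ in the direction from $G'$ to the point mass $\delta_\theta$. Its average under $G'$ is 0. This gives part (a). Averaging inequality (3) under $G_s$ gives $\sum_i(2-r_i)\leqslant\lambda$, which is part (b).

For part (c), apply inequality (3) at the global maximizer of the gradient function. The ratios $f_i(\theta)/u_i(G_s)$ are bounded, so $\sup_\theta\{d(\theta;G_s)\}$ is 0 in the first case and tends to 0 in the second. Now use inequality (2). □

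## 3. Cycles

Inequality (4) allows one fitted density to collapse, because $g(r)<2$ for all $r\in(0,1)$. The collapse must be offset by other densities growing by factors between 1 and 2, and each of these contributes no less than $-\frac14$. The next lemma shows that a cycle of at most eight steps is too short for this.

*Lemma 2.* If $P\leqslant8$ and $r_1,\ldots,r_P$ are positive with product 1, then $\sum_k g(r_k)\geqslant0$, with equality only if all $r_k=1$.

*Proof.* Appending 1s, we may take $P=8$. For $1\leqslant\rho\leqslant\frac32$ define

$$h(r)=g(r)+\rho(3-2\rho)\log(r).$$

Then $\sum_k g(r_k)=\sum_k h(r_k)$, and

$$r\,h'(r)=2(r-\rho)\{r-(\tfrac32-\rho)\}.$$

Thus $h$ increases up to $\frac32-\rho$, decreases from there to $\rho$, and increases afterwards. In particular, its minimum over a closed subinterval of $(0,\rho]$ is attained at an end point.

Let $x=\min_k(r_k)$. If $x\geqslant\frac13$, take $\rho=1$. Since $h(\frac13)=\frac{10}9-\log(3)>0$ and $h(1)=0$, every $h(r_k)$ is non-negative, and it vanishes only when $r_k=1$.

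If $x<\frac13$, choose $\rho$ from Table 1, in which the bounds on $h(x)$ come from the end points. In each row $h(x)>0>h(\rho)$, so $h(r_k)\geqslant\min\{h(x),h(\rho)\}=h(\rho)$ for every $k$. Therefore $\sum_k h(r_k)\geqslant h(x)+7h(\rho)>0$. □

**Table 1.** Bounds used in lemma 2

| Range of $x$ | $\rho$ | Lower bound on $h(x)$ | Upper bound on $-7h(\rho)$ |
|---|---|---|---|
| $(0,\,0.08]$ | 1.50 | 1.766 | 1.750 |
| $[0.08,\,0.15]$ | 1.40 | 1.041 | 1.021 |
| $[0.15,\,1/3]$ | 1.25 | 0.386 | 0.337 |

The lemma is false for nine numbers, since

$$8g(1.4)+g(1.4^{-8})=-0.118\ldots. \tag{5}$$

This alone does not produce a cycle. Inequality (4) compares the new iterate only with the current one, whereas step 2 compares it with every mixture. We shall meet the remaining conditions by adding a small fraction of further observations.

*Theorem 1.*

(a) Under assumption 1, suppose that the undamped algorithm 1 gives $\mathbf u(G_{s+P})=\mathbf u(G_s)$ for some $1\leqslant P\leqslant8$. Then $G_s$ is an NPMLE and the fitted densities do not change during these steps.

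(b) For every $P\geqslant9$ there are $P$ distinct positive distributions on a finite set, and a sample, for which undamped CN maps a neighbourhood of $\delta_j$ to $\delta_{j+1}$, for every $j$ modulo $P$. The resulting cycle has least period $P$. The same holds, with probability tending to 1 as $n\to\infty$, for a random sample from the equal mixture of these distributions.

(c) The cycle in part (b) is also a cycle of undamped CNM, for a family on an interval $\Omega$ that satisfies assumption 1.

*Proof.* For part (a), sum inequality (4) over the $P$ steps. For each observation the $P$ ratios have product 1, so lemma 2 forces all of them to equal 1. Lemma 1, part (c), then applies.

For part (b), associate with any positive sequence $\mathbf a$ of period $P$ the numbers

$$S_{\mathbf a}(q)=\sum_{k=0}^{P-1}\Big(2-\frac{a_{k+1}}{a_k}\Big)\frac{a_{k+q}-a_{k+1}}{a_k}. \tag{6}$$

Suppose that $P$ observations have densities proportional to $a_{k+j}$ under component $j$, for $k=0,\ldots,P-1$. If $G_s=\delta_j$ and $G'=\delta_{j+1}$, then $S_{\mathbf a}(q)$ is their contribution to the left-hand side minus the right-hand side of inequality (3) at $\theta=j+q$.

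We use two sequences. For an integer $R>2$ and $0\leqslant k<P$, let

$$a_k=1.4^{\min(k,8)},\qquad b_k=R^{\min(k,2)}.$$

By equation (5), $S_{\mathbf a}(0)<-\frac1{10}$. In $S_{\mathbf b}(q)$, the term $k=1$ is at most $R^2$, the terms $2\leqslant k\leqslant P-2$ are non-positive, and the term $k=P-1$ is at most 2. The term $k=0$ is $(R-1)(R-2)$ if $q=0$, and $-R(R-1)(R-2)$ if $2\leqslant q<P$.

Take $N=30R^2$ copies of the observations belonging to $\mathbf a$ and one copy of those belonging to $\mathbf b$. Then

$$NS_{\mathbf a}(0)+S_{\mathbf b}(0)<-3R^2+2R^2+2<0$$

and, for $2\leqslant q<P$,

$$NS_{\mathbf a}(q)+S_{\mathbf b}(q)\leqslant\{30S_{\mathbf a}(q)+1\}R^2+2-R(R-1)(R-2).$$

The last expression is negative for large $R$, because $\mathbf a$ does not depend on $R$. By lemma 1, $\delta_{j+1}$ is the only solution of step 2 at $\delta_j$. The inequalities are strict, so this remains true when $G_s$ is near $\delta_j$ and when the relative frequencies of the observations are slightly changed. The $P$ shifts of $\mathbf b$ are distinct, so the least period is $P$.

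To obtain distributions, use the outcomes $(1,k)$ and $(2,k)$, and let component $j$ give them the probabilities

$$\frac{N}{N+1}\,\frac{a_{k+j}}{a_0+\cdots+a_{P-1}}\qquad\text{and}\qquad\frac1{N+1}\,\frac{b_{k+j}}{b_0+\cdots+b_{P-1}}.$$

The equal mixture has exactly the relative frequencies used above. The statement about random samples follows from the law of large numbers.

For part (c), call these distributions $F_1,\ldots,F_P$ and introduce one further outcome that is not observed. Let $F_*$ put so much mass on it that $0<F_*(x)<\min_j\{F_j(x)\}$ at every other outcome $x$. On $\Omega=[\frac12,P+\frac12]$, let component $\theta$ be

$$\phi F_j+(1-\phi)F_*,\qquad \phi=\{1-4(\theta-j)^2\}^2,\qquad\text{for }|\theta-j|\leqslant\tfrac12.$$

On each such subinterval, every gradient function is strictly increasing in $\phi$. Its local maxima are therefore exactly $1,\ldots,P$, and CNM started at $\delta_j$ coincides with CN. □

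Cyclic symmetry has been used to construct cycles of other optimization methods; see, for example, Goujaud *et al.* (2023).

## 4. Convergence

### 4.1. Full steps

In the cycles above, some fitted densities collapse and others more than double. Every failure of undamped CN must show both features infinitely often.

*Theorem 2.* Under assumption 1, an undamped CN sequence converges if any one of the following conditions holds:

(a) there are two components;

(b) $\min_i(r_i)\geqslant\frac13$ at all sufficiently late iterations;

(c) $\max_i(r_i)\leqslant2$ at all sufficiently late iterations.

*Proof.* In case (a) we may suppose that the two components differ at some observation. Step 2 then has a unique solution and defines a continuous map of the mixing proportion from $[0,1]$ into itself. By theorem 1, this map has no point of least period 2. Coppel (1955) proved that, for a continuous self-map of a compact interval with no such point, every orbit converges to a fixed point. By lemma 1, a fixed point is an NPMLE.

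In case (b), let $h(r)=g(r)+\log(r)$. Inequality (4) gives $l(G_{s+1})-l(G_s)\geqslant\sum_i h(r_i)$. We saw in lemma 2 that $h$ is positive on $[\frac13,\infty)$ except at 1. Since $l$ and the ratios are bounded, all $r_i\to1$, and lemma 1 applies.

In case (c), let $\mathbf z_s$ be the vector of the $z_i$ at iteration $s$. Averaging inequality (3) under $G_{s+2}$ gives $\sum_i(1-z_{si}^2)z_{s+1,i}\leqslant0$. With inequality (4), this yields

$$\|\mathbf z_{s+1}\|^2\leqslant\sum_i z_{si}^2z_{s+1,i}=\|\mathbf z_s\|^2-\sum_i z_{si}^2(1-z_{s+1,i}). \tag{7}$$

Eventually the terms $z_{si}^2(1-z_{s+1,i})$ are non-negative, so they are summable over $s$ and tend to 0.

Suppose that $|z_{si}|\geqslant\varepsilon$ infinitely often, for some $i$ and some $0<\varepsilon<\frac12$. For all large $s$, $|z_{si}|\geqslant\varepsilon$ implies $z_{s+1,i}\geqslant\frac12$. By induction, $u_i(G_s)$ eventually grows by a factor of at least $\frac32$ at every step, which is impossible. Hence $\mathbf z_s\to\mathbf 0$, and lemma 1 applies again. □

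Inequality (7) also gives $\|\mathbf z_{s+1}\|\leqslant\|\mathbf z_s\|^2$, so the convergence is eventually quadratic. Estimates of this kind are standard for logarithmic barriers; see, for example, Vladu (2025), lemma 7.

Theorem 1 uses at least nine specially made components. Longer orbits allow failure with fewer components and in a standard model, the one used in meta-analysis.

*Theorem 3.* Consider the model $x_i\sim\sum_{j=0}^3\pi_j\,N(j,\sigma_i^2)$, where the variances $\sigma_i^2$ are known and may differ between observations. There are data $(x_i,\sigma_i^2)$ and a non-empty open set of starting values for which undamped CN does not converge. Each $\pi_j$ equals 0 infinitely often and exceeds $\frac12$ infinitely often.

The proof is given in Appendix A.

### 4.2. Shortened steps

The Armijo rule accepts the step length $t$ if

$$l(G_{s+1})-l(G_s)\geqslant\alpha t\sum_i z_i, \tag{8}$$

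where $0<\alpha<\frac12$. With step halving, the values $t=1,\frac12,\frac14,\ldots$ are tried in turn. Let $\tau=0.7968\ldots$ be the positive root of $2\tau+\log(1-\tau)=0$.

*Theorem 4.* Under assumption 1, algorithm 1 has the following properties.

(a) Rule (8) always accepts $t=\frac12$.

(b) A step of length $t$ leaves the likelihood non-decreasing for every model, sample and $G_s$ if and only if $t\leqslant\tau$.

(c) With any constant step length $0<t<\tau$, the sequence converges from every starting value.

(d) There is a $t_0<1$ such that CN can fail to converge for every constant step length $t\in[t_0,1]$.

*Proof.* The function $\{y-\log(1+y)\}/y^2=\int_0^1v(1+vy)^{-1}\,\mathrm dv$ is decreasing. Hence, for $z\geqslant-1$ and $0<t<1$,

$$\log(1+tz)\geqslant tz+\{t+\log(1-t)\}z^2,$$

an inequality that is also used for martingale bounds (Fan *et al.*, 2015). The coefficient of $z^2$ is negative, so inequality (4) gives

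$$l(G_{s+1})-l(G_s)\geqslant\{2t+\log(1-t)\}\sum_i z_i, \tag{9}$$

where $\sum_i z_i\geqslant0$.

At $t=\frac12$ the coefficient in inequality (9) is $1-\log(2)>\frac14$, which proves part (a). It is non-negative for $t\leqslant\tau$, which proves sufficiency in part (b). For a constant $t<\tau$ it is positive, so $\sum_i z_i\to0$. Then $\mathbf z_s\to\mathbf 0$ by inequality (4), and part (c) follows from lemma 1.

For necessity in part (b), take two components. Let one observation have densities proportional to $(1,\varepsilon)$, and let $w$ observations have densities proportional to $(1,1+\beta/w)$, where $0<\varepsilon<1$ and $\beta>2$. For $G_s=\delta_1$ and $G'=\delta_2$,

$$\sum_i g(r_i)<2-\beta+\beta^2/w<0$$

when $w$ is large. This is inequality (3) at $\theta=1$, so $\delta_2$ solves step 2. The change in $l$ is at most $\log(1-t+t\varepsilon)+t\beta$. If $t>\tau$, it is negative for small $\varepsilon$ and $\beta-2$.

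For part (d), use theorem 1, part (b). When $t$ is close enough to 1, the iterate $(1-t)G_s+t\delta_{j+1}$ lies in the neighbourhood on which step 2 returns $\delta_{j+2}$. The sequence therefore circulates for ever. □

The constant $\tau$ is the exact threshold for ascent. For convergence, theorem 4 only places the threshold in $[\tau,1)$. Part (d) parallels the failure of the affine scaling method of linear programming at step lengths close to 1 (Mascarenhas, 1997).

## 5. An example

The samples in theorems 1 and 3 are very large, but a cycle can occur with only 37 observations. Take $n=P=37$ and let observation $k$ have density proportional to $a_{k+j}$ under component $j$, with indices modulo 37, where

$$a_0=1,\qquad a_1=3,\qquad a_2=9,\qquad a_k=8\times1.5^k\quad(3\leqslant k\leqslant36).$$

In equation (6) we have $S_{\mathbf a}(q)=W(q)-W(1)$, where $W(q)=\sum_k y_ka_{k+q}$ and $y_k=(2-a_{k+1}/a_k)/a_k$. Here

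$$(y_0,y_1,y_2)=(-1,-\tfrac13,-\tfrac19),\qquad y_k=\frac1{2a_k}\quad(3\leqslant k\leqslant35),\qquad 0<y_{36}<\frac2{a_{36}}.$$

Since $a_k\leqslant8\times1.5^k$ for $0\leqslant k\leqslant36$, the positive terms of $W(q)$ with $k+q\geqslant37$ sum to at most $18.5\times1.5^{q-37}<10^{-5}\times1.5^q$. Adding the other terms gives

$$W(1)>15.75,\qquad W(0)<15.5,\qquad W(2)<14,$$

$$W(q)<(3-q/2+10^{-5})\,1.5^q<6\qquad(3\leqslant q\leqslant34).$$

For $q=35$ and $q=36$, the term $y_0a_q$ makes $W(q)$ negative. Thus $S_{\mathbf a}(q)<0$ for all $q\ne1$, and undamped CN visits the 37 point masses in turn.

By symmetry, the equal mixture is an NPMLE and $l$ is constant along the cycle. It stays below its maximum by about 4.9 per observation. The requirement $\alpha>0$ in rule (8) therefore cannot be dropped: a search that only rejects decreases in likelihood accepts every step of this cycle. A stopping rule based on the change in $l$ would report convergence at once, whereas one based on the gradient function would not.

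## Appendix A: Proof of theorem 3

Components are numbered modulo 4. We first find imprecise observations under which Newton's method, restricted to components $k$ and $k+1$, transfers all the mass from $k$ to $k+1$. We then add one precise observation at each mean. After a component has been dropped, the fitted density of its precise observation only doubles, approximately, at each step. This keeps the component out of use for a time that we can prescribe. Three integers $w$, $N$ and $M$ are chosen, in that order.

### A.1. Imprecise observations

Let $H$ consist of one observation at $w^2\log(4)$ and $w$ observations at $-0.7w$, all with variance $w^2$. Under component $j$ their densities are proportional to

$$4^j\exp\{-j^2/(2w^2)\}\qquad\text{and}\qquad\exp\{-0.7j/w-j^2/(2w^2)\}.$$

As $w\to\infty$, the log-likelihood of $H$ converges, up to an additive constant, to

$$\log\Big(\sum_j4^j\pi_j\Big)-0.7\sum_j j\pi_j .$$

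The convergence is uniform on the simplex, together with the first two derivatives along it.

Let $h_k(p)$ be the log-likelihood of $H$ at $(1-p)\delta_k+p\delta_{k+1}$. Say that a point *escapes in $D$ steps* under a map if its first $D-1$ images lie in $(0,1)$ and the $D$th exceeds 1.

Consider the Newton map $p\mapsto p-h_k'(p)/h_k''(p)$ in the limit $w\to\infty$. For $k=0,1,2$, it becomes $v\mapsto v(2-7v/30)$ in the variable $v=1+3p$. The images of $v=1$ are approximately $1.77$, $2.81$, $3.77$ and $4.22$, so $p=0$ escapes in four steps. For $k=3$, the first image of 0 is $(2.1-63/64)/(63/64)^2>1.15$, so it escapes in one step.

Fix $w$ so large that 0 escapes in the same way for the $h_k$ themselves. In particular, $h_k'(0)>0$.

### A.2. Two active components

Take $N$ copies of $H$, and define

$$L_k(p)=Nh_k(p)+\log(p)+\log(1-p),\qquad T_k(p)=p-L_k'(p)/L_k''(p).$$

At $p_0=N^{-1/3}$, the two logarithms contribute only $O(N^{2/3})$ to $L_k'$ and $L_k''$. Hence, as $N\to\infty$, the images of $p_0$ under $T_k$ tend to the images of 0 in Section A.1. Fix $N$ so that, for every $k$, $p_0$ escapes under $T_k$ and $L_k'>0$ on $(0,p_0]$.

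The map $T_k$ extends smoothly to 0, with $T_k(p)=2p+O(p^2)$, and $T_k(p)>p$ on $(0,p_0]$. The intermediate value theorem gives points $p_0>p_1>\cdots>0$ with $T_k(p_{i+1})=p_i$. Their limit is a fixed point, so it is 0, and $p_{i+1}/p_i\to\frac12$.

Near 0, the derivative of $\log(T_k)$ with respect to $\log(p)$ is $1+O(p)$. As $\sum_i p_i<\infty$, a small relative perturbation of $p_i$ is magnified along the orbit by a factor that is bounded uniformly in $i$. Escape in a given number of steps is an open condition. We conclude that there is an $\eta\in(0,\frac14)$ with the following property. For each $k$ there are arbitrarily small $c_{k+1}>0$ such that all points of

$$I_{k+1}=[e^{-\eta}c_{k+1},\ e^{\eta}c_{k+1}]$$

escape under $T_k$ in the same number of steps, say $D_{k+1}$.

The final sample will have $n=N(w+1)+4$ observations. Since $G'=G_s$ is feasible in step 2, every ratio satisfies $|r_i-2|\leqslant\sqrt n$. There is therefore a constant $C\geqslant1$, depending only on $w$ and $N$, that bounds $|\lambda|$ plus the absolute contribution of the imprecise observations to the left-hand side of inequality (3). Fix the $c_k$ so that $Cc_k\leqslant\eta/4$. This also fixes the $D_k$.

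### A.3. Precise observations

For $j=0,\ldots,3$, add one observation at $j$. Its density under component $i\in\{0,\ldots,3\}$ is proportional to $e_{ji}=\varepsilon_j^{(i-j)^2}$, where $\varepsilon_j\in(0,1)$ is determined by its variance. Write $b_j=\sum_i e_{ji}\pi_i\geqslant\pi_j$ for its rescaled fitted density, and $\rho_j$ for its ratio in step 2.

Define the times

$$s_0=0,\qquad s_1=12M,\qquad s_2=17M,\qquad s_3=18M,\qquad s_{k+4}=s_k+19M\quad(k\in\mathbb Z).$$

Call component $k$ *awake* when $s_k\leqslant s<s_{k+1}+D_{k+1}$, and *asleep* when $s_{k+1}+D_{k+1}\leqslant s<s_{k+4}$. Put $\beta_k=1$ while it is awake, and $\beta_k=c_k2^{s-s_{k+4}}$ while it is asleep.

Choose $\varepsilon_k$ so that $e_{k,k+1}$ equals the value of $\beta_k$ at the moment when $k$ falls asleep. As $e_{30}=\varepsilon_3^9$, the numbers $\varepsilon_0,\ldots,\varepsilon_3$ have exact orders $2^{-7M}$, $2^{-14M}$, $2^{-18M}$ and $2^{-2M}$. From now on, orders refer to $M\to\infty$ and are uniform in $s$.

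We always have $e_{j,j+1}\leqslant\beta_j$. Moreover, for $i\neq j$,

$$e_{ji}\beta_i/\beta_j=O(2^{-M}),\qquad\text{unless }i=j+1\text{ and }i\text{ is awake.} \tag{10}$$

This is immediate if $j$ is awake. If both $j$ and $i=j+1$ are asleep, then $\beta_j$ has been doubling from $e_{j,j+1}$ for at least $M-O(1)$ steps, and bound (10) follows.

It remains to consider $j$ asleep and $i\ne j+1$. While $j$ sleeps, $\beta_j$ doubles, and $\beta_i$ at most doubles apart from one bounded jump. It is therefore enough to check the moment when $j$ falls asleep. For $j\leqslant2$, we then have $e_{ji}\leqslant\beta_j$ and $\beta_i=O(2^{-M})$. For $j=3$, the ratios for $i=1$ and $i=2$ have orders $2^{(-8-12+18)M}$ and $2^{(-2-17+18)M}$. This proves bound (10).

### A.4. The orbit

Start at time $s=D_0$ with $\pi_1=\beta_1$, $\pi_2=\beta_2$ and $\pi_3=0$, or sufficiently near this point. We show by induction that, for large $M$, the following statements hold.

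(i) While $k$ is asleep, and at its waking time $s_{k+4}$, we have $|\log\{b_k/(c_k2^{s-s_{k+4}})\}|\leqslant\eta$.

(ii) At time $s_{k+1}+a$, for $0\leqslant a<D_{k+1}$, we have $\pi_{k+1}=T_k^a(p^*)+o(1)$, where $p^*\in I_{k+1}$ is the value of $b_{k+1}$ at time $s_{k+1}$.

At the start, statement (i) holds with error $o(1)$. By compactness of $I_{k+1}$, the orbits in statement (ii) stay a fixed distance from 0 and 1 and then exceed 1 by a fixed margin. When only one component is awake, its mass exceeds $\frac12$. Thus statements (i) and (ii) imply that every $b_j/\beta_j$ is bounded away from 0 and $\infty$, and bound (10) holds with $b$ in place of $\beta$.

*Sleeping components.* Let $j$ be asleep. Multiply inequality (3) at $\theta=j$ by $b_j$ and use bound (10). This gives

$$2-\rho_j\leqslant E,\qquad |E|\leqslant Cb_j+O(2^{-M}),$$

with $2-\rho_j=E$ if the new mass $\pi_j'$ is positive. In particular, $\rho_j>\frac32$.

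If $\pi_j'$ were 0, then $\pi_i'\leqslant(2+\sqrt n)b_i$ and bound (10) would give

$$\rho_j\leqslant e_{j,j+1}/b_j+O(2^{-M})\leqslant e^\eta+O(2^{-M})<\tfrac32,$$

a contradiction. Hence $|\rho_j-2|\leqslant Cb_j+O(2^{-M})$. Summing over one period of sleep,

$$\sum|\log(\rho_j/2)|\leqslant Ce^\eta c_j+O(M2^{-M})<\eta/2 .$$

Statement (i) therefore holds throughout that period, provided that it holds with error $o(1)$ at its beginning.

*Transfer of mass.* Let $k$ and $k+1$ both be awake, and write $p=\pi_{k+1}$ and $p'=\pi_{k+1}'$. Statement (ii) holds for $a=0$ because $|b_{k+1}-\pi_{k+1}|\leqslant\varepsilon_{k+1}$.

For each of the two sleeping components $j$, the quantities $\pi_j$, $\pi_j'$ and $2-\rho_j$ are $O(2^{-M})$, while $e_{jk}/b_j$ and $e_{j,k+1}/b_j$ are bounded. The left-hand side of inequality (3) at $k+1$, minus that at $k$, is therefore

$$L_k'(p)+L_k''(p)(p'-p)+o(1)=|L_k''(p)|\{T_k(p)-p'\}+o(1), \tag{11}$$

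where $|L_k''|\geqslant8$. If expression (11) is positive then $\pi_k'=0$, and if it is negative then $p'=0$.

Before the escape, $T_k(p)$ is bounded away from 0 and 1, so either sign leads to a contradiction. Thus $p'=T_k(p)+o(1)$, which proves statement (ii). At the escape, expression (11) is positive, so $\pi_k'=0$ exactly and $p'=1-o(1)$. By bound (10), the new value of $b_k$ is then $e_{k,k+1}\{1+o(1)\}$. Component $k$ thus falls asleep with error $o(1)$ in statement (i).

The errors start afresh at each waking and each falling asleep, so a single large $M$ serves for all $s$. This completes the induction. At every time $s_{k+1}+D_{k+1}$ after the start, $\pi_k=0$ and $\pi_{k+1}>\frac12$. The fitted densities $b_k$ consequently have no limit. □
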